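# Model-Probing Acyclicity for Existential Rules and Its Application to Deciding Chase Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-faithful acyclicity (MFA) is a sufficient condition for the skolem chase of a set of existential rules to terminate on all instances, and checking it is 2ExpTime-complete. In this paper we introduce *model-probing acyclicity* (MPA). This notion applies to arbitrary existential rules and strictly generalises MFA, yet checking it remains 2ExpTime-complete. For equality-free rules, MPA contains the entire taxonomy of acyclicity notions by Cuenca Grau et al. (2013), including the one notion that is incomparable with MFA.

Unlike MFA, our notion is also *necessary* for termination of the skolem chase on all instances whenever the rules are guarded or sticky. The same holds for weakly frontier-guarded, glut-frontier-guarded, weakly sticky, and shy rules, so one test decides termination for all of these classes in 2ExpTime. A variant of MPA for the datalog-first restricted chase has the same complexity, and it strictly generalises restricted MFA on constant-free, disjunction-free rules. The added generality has a price: the chase of an MPA rule set can be of triply exponential size.

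## 1. Introduction

Queries over existential rules are often answered by materialising the consequences of the rules with the *chase*. This works only if the chase stops. Whether the skolem chase stops on every instance is undecidable (Gogacz & Marcinkowski, 2014), and two lines of research have developed in response.

### 1.1 Sufficient Conditions for Arbitrary Rules

The first line, which includes weak acyclicity (Fagin, Kolaitis, Miller, & Popa, 2005), looks for *acyclicity notions*: decidable conditions that imply termination. Cuenca Grau et al. (2013) introduced *model-faithful* and *model-summarising acyclicity* (MFA and MSA). They proved that checking MFA is 2ExpTime-complete, and that MFA contains every notion in their taxonomy except Adn-WA (Spezzano & Greco, 2010).

MFA runs the chase and gives up when a function symbol is nested inside itself. Zhang, Zhang, and You (2015) replaced this test with an arbitrary bound on the depth of terms. Their check takes time doubly exponential in the bound, so it stays in 2ExpTime for polynomial bounds but not for exponential ones. Carral, Dragoste, and Krötzsch (2017) adapted MFA to the restricted chase, obtaining RMFA; Gerlach (2026) gives a recent uniform account of such notions. Further conditions for the restricted chase are due to Karimi, Zhang, and You (2021) and Hanisch and Krötzsch (2024).

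### 1.2 Exact Conditions for Special Rules

The second line restricts the syntax of rules until termination becomes decidable. For the skolem chase, this was achieved for linear, guarded, and weakly guarded rules by Calautti, Gottlob, and Pieris (2015), and for sticky rules by Calautti and Pieris (2021). Each of these procedures is designed for its own class, whereas MFA applies to all rules but rejects some terminating guarded ones.

### 1.3 Our Contributions

We define *model-probing acyclicity* (MPA), which has the advantages of both approaches. Instead of computing the chase, MPA considers a game. One player claims that the chase is infinite, and the other cross-examines her while remembering only a bounded number of terms. We prove the following results.

- MPA guarantees termination of the skolem chase on all instances, and checking it is 2ExpTime-complete. Every sound notion containing MFA is 2ExpTime-hard, so this is optimal (Theorems 6 and 7).
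- MPA strictly contains MFA, and it contains Adn-WA (Theorems 9 and 12). With a suitable memory parameter, the game also covers any polynomial depth bound in 2ExpTime.
- MPA coincides with termination on three classes that generalise frontier-guarded, sticky, and shy rules (Theorem 14). To the best of our knowledge, decidability of termination has not been shown before for glut-frontier-guarded, weakly sticky, or shy rules.
- One more constraint on the game gives a notion RMPA for the datalog-first restricted chase. It is also 2ExpTime-complete, and it strictly contains RMFA on constant-free rules (Theorems 7 and 9). We do not consider disjunction.

MPA is more than the union of these classes. Example 1 gives MPA rule sets of exponential depth that are neither MFA nor RMFA and that lie in none of the three classes.

Several ingredients come from earlier work. Games with a bounded memory are standard in proof complexity (Atserias & Dalmau, 2008), and bounded views of a large state are used in verification (Abdulla, Haziza, & Holík, 2013). Our winning condition is the infinite descent condition known from fixpoint tableaux and size-change termination (Grädel & Walukiewicz, 1999; Lee, Jones, & Ben-Amram, 2001). Partial matches of rule bodies were used by Baget, Mugnier, Rudolph, and Thomazo (2011). Section 5.2 adapts the path-based argument of Calautti and Pieris (2021), and the idea of exempting variables from a syntactic restriction by means of acyclicity follows Krötzsch and Rudolph (2011) and Calì, Gottlob, and Pieris (2012).

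## 2. Preliminaries

### 2.1 Rules and the Chase

A *rule* $r$ has the form $\varphi(\vec x,\vec z)\to\exists\vec y.\psi(\vec x,\vec y)$. The *body* $\varphi$ and the *head* $\psi$ are nonempty sets of function-free atoms, possibly with constants. The *frontier* $\vec x$ consists of the variables occurring in both. The rule is *generating* if $\vec y$ is nonempty, and *datalog* otherwise.

Throughout, $\Sigma$ is a nonempty finite set of rules, and $s\ge2$ is the number of occurrences of predicates, variables, and constants in $\Sigma$. Equality has no built-in meaning; if it is needed, its axioms must be part of $\Sigma$.

Each $y_i\in\vec y$ has its own function symbol $f_r^i$ of arity $|\vec x|$. An *application* of $r$ is a ground substitution $\sigma$ with $\sigma(y_i)=f_r^i(\vec x\sigma)$ for each $i$. Constants have *depth* 0, and a functional term is one deeper than its deepest argument (depth 1 if it has none).

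An *instance* is a finite set of function-free facts. A *derivation* is a finite or infinite sequence $J_0\subsetneq J_1\subsetneq\cdots$, where $J_0$ is an instance and $J_n=J_{n-1}\cup\psi\sigma$ for some application with $\varphi\sigma\subseteq J_{n-1}$. The terms $\vec y\sigma$ then first occur in $J_n$, since otherwise $\psi\sigma\subseteq J_{n-1}$.

A derivation is *restricted* if a generating rule is applied only when $J_{n-1}$ satisfies all datalog rules and does not satisfy $\exists\vec y.\psi(\vec x\sigma,\vec y)$. Thus, our restricted chase is always datalog-first.

The *skolem chase* of an instance is its closure under all applications. We say that $\Sigma$ *terminates* if the skolem chase of every instance is finite.

The *critical instance* $I^*$ consists of all facts over the predicates of $\Sigma$, the constants of $\Sigma$ (including those that occur only in heads), and a fresh constant $*$. We write $C$ for its skolem chase. Then $\Sigma$ terminates if and only if $C$ is finite (Marnette, 2009).

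### 2.2 Acyclicity Notions

A term is *cyclic* if some function symbol occurs in it nested inside itself. The set $\Sigma$ is *MFA* if $C$ contains no cyclic term, and it is *$d$-bounded* if all terms in $C$ have depth at most $d$. Each MFA set is $s$-bounded.

We use RMFA for constant-free rules, in the form where only generating rules can be blocked. For a constant $c$, let $F(c)=\emptyset$. For $t=f_r^i(\vec t)$, let $F(t)=\varphi\tau\cup\psi\tau\cup\bigcup_jF(t_j)$, where the application $\tau$ of $r$ maps $\vec x$ to $\vec t$ and $\vec z$ to fresh constants.

Given an application $\sigma$ of a generating rule, obtain $\sigma'$ by replacing each occurrence of a constant in $\vec x\sigma,\vec z\sigma$ with a distinct fresh constant. The application is *blocked* if the closure of $\varphi\sigma'\cup\bigcup_{v\in\vec x\cup\vec z}F(\sigma'(v))$ under the datalog rules satisfies $\exists\vec y.\psi(\vec x\sigma',\vec y)$. The set $\Sigma$ is *RMFA* if the closure of $I^*$ under unblocked applications contains no cyclic term.

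The set $L$ of *labels* consists of $*$, the constants of $\Sigma$, and the function symbols. The *summary* $M$ is the least set of facts over $L$ that contains $I^*$ and is closed under the rules with each $y_i$ replaced by the label $f_r^i$.

The *summary graph* has an edge from $g$ to $f_r^i$ if some match of the body of $r$ in $M$ sends a frontier variable to $g$. A label is *recursive* if it lies on or is reachable from a cycle of this graph. Thus, $\Sigma$ is MSA exactly when no label is recursive. The function symbols of a rule all have the same predecessors, which gives the following property.

**(R)** Either all function symbols of a rule are recursive or none is. The former holds if some match of the body in $M$ sends a frontier variable to a recursive label.

## 3. A New Acyclicity Notion

In Section 3.1 we show why running the chase can be a wasteful way to establish its termination. We define our notion in Section 3.2 and analyse it in Section 3.3.

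### 3.1 Limitations of Running the Chase

**Example 1.** For $n\ge3$, let $\Sigma_n$ contain rule (1) for $1\le i\le n$ and rule (2) for $1\le i<j\le n$.

$$A_i(x)\wedge A_i(x')\to\exists y.\Big[R_i(x,x',y)\wedge\bigwedge_{m<i}A_m(y)\Big]\tag{1}$$

$$R_i(x,x',y)\wedge A_j(x)\wedge A_j(x')\to A_j(y)\tag{2}$$

Write $f_i$ for the function symbol of (1). Let the *value* of a term $t$ be the sum of $2^{j-1}$ over all $j$ with $A_j(t)\in C$. A term $f_i(t,t')$ has a smaller value than both $t$ and $t'$, so $\Sigma_n$ terminates.

If $t$ and $t'$ have value $v>0$ and $i$ is the lowest bit set in $v$, then $f_i(t,t')$ has value $v-1$. The constant $*$ has value $2^n-1$, so $C$ contains terms of depth $2^n-1$. Moreover, $f_2(*,*)$ and $f_2(f_1(*,*),f_1(*,*))$ both have value $2^n-3$, and each further decrement at least squares the number of terms. Hence $C$ contains at least $2^{2^{2^n-3}}$ terms.

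Since $2^n-1>n$, the set $\Sigma_n$ is not MFA. No application is blocked: $\sigma'(x)$ and $\sigma'(x')$ have disjoint sets of constants, so they never occur together in one of the available $R_i$-facts. Hence $\Sigma_n$ is not RMFA either. ◇

The termination argument in Example 1 considers only a few terms at a time. Our notion searches for arguments of this kind.

### 3.2 Model-Probing Acyclicity (MPA)

Let $E$ be a finite set of *elements* that contains the constants of $\Sigma$ and no other labels. A *pattern* is a pair $(\chi,\theta)$, where $\chi$ is a nonempty subset of a rule body and $\theta$ maps the variables of $\chi$ to $E\cup L$. The *points* over $E$ are the elements, all facts over $E$ and the predicates of $\Sigma$, all patterns, and two symbols $0$ and $\infty$.

A window records the order in which points appear in a derivation, with $\infty$ meaning 'never'.

**Definition 2.** A *window* consists of a set $E$ as above, a labelling $\ell:E\to L$, partial *argument functions* $\pi_j:E\to E$, and a total preorder $\preceq$ on the points, with strict part $\prec$ and equivalence $\sim$. An element labelled by a function symbol is a *null*.

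A *match* of a pattern $(\chi,\theta)$ is a mapping $\sigma$ from the variables of $\chi$ to $E$ such that $\sigma(v)=\theta(v)$ if $\theta(v)\in E$, and $\ell(\sigma(v))=\theta(v)$ otherwise. We require the following.

- **(W1)** For a constant $c$ of $\Sigma$, we have $\ell(e)=c$ if and only if $e=c$. The value $\pi_j(e)$ can be defined only if $e$ is a null and $j$ is at most the arity of $\ell(e)$.
- **(W2)** The point $0$ is least, $\infty$ is greatest, and $0\prec\infty$. Nulls lie strictly between the two, and all other elements are equivalent to $0$. Furthermore, $\pi_j(e)\prec e$, and $e\preceq\alpha$ whenever $e$ occurs in a fact $\alpha$.
- **(W3)** Equivalent nulls are labelled by function symbols of the same rule, and each $\pi_j$ is equal on them or undefined on both. Two nulls with the same label are equal if all their arguments are defined and agree.
- **(W4)** If $\sigma$ is a match of a pattern $q=(\chi,\theta)$, then $q\preceq\alpha$ for some $\alpha\in\chi\sigma$.

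The window is *restricted* if it also satisfies the following.

- **(W5)** If a null $e$ has label $f_r^i$ and all its arguments $\vec e$ are defined, then the set of facts $\alpha\prec e$ satisfies the datalog rules and does not satisfy the head $\exists\vec y.\psi(\vec e,\vec y)$ of $r$.

To *project* a window onto a subset of its elements, we delete all points and argument values that involve other elements. A window *extends* each of its projections.

A *step at* a point $p$, where $0\prec p\prec\infty$, is a rule $r$ with a mapping $\sigma$ from its variables to $E$ such that

- all facts of $\varphi\sigma$ are $\prec p$ and all facts of $\psi\sigma$ are $\preceq p$, and
- each $\sigma(y_i)$ is equivalent to $p$, has label $f_r^i$, and has arguments $\vec x\sigma$.

The step *creates* the nulls $\vec y\sigma$. By (W3), generating steps at equivalent points have the same rule, the same frontier values, and the same created nulls.

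**Definition 3.** For $k>s$, the *$k$-probing game* for $\Sigma$ is played by Prover (she) and Refuter (he). A position is a window with one distinguished null, the *current* null. Prover starts by choosing a position whose only elements are the constants of $\Sigma$ and the current null.

In each round, Refuter *retains* at most $k$ elements, including the constants and the current null. He projects the window onto them and issues one of the following requests. Prover must extend the projection by at most $s$ elements and exhibit what is requested.

- *Explain $p$*, where $p$ is a null or a fact and $0\prec p\prec\infty$. Prover exhibits a step at $p$ that creates $p$ or has $p$ in its head, respectively.
- *Witness $q$*, where $q=(\chi,\theta)\prec\infty$. Prover exhibits a match $\sigma$ such that all facts of $\chi\sigma$ are $\preceq q$.
- *Advance.* Prover exhibits a null that has the current null as an argument. The exhibited null becomes current.

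A *descent* in a play with windows $w_0,w_1,\dots$ is a sequence $(p_n)_{n\ge n_0}$ such that $p_n$ is a point of $w_n$ that survives the next projection, $p_{n+1}\preceq p_n$ holds in $w_{n+1}$, and infinitely many of these inequalities are strict.

Refuter wins if Prover cannot move, or if the play is infinite, has only finitely many advances, and has a descent. In the *restricted* game, all windows must be restricted.

**Definition 4.** The set $\Sigma$ is $\mathrm{MPA}_k$ (respectively $\mathrm{RMPA}_k$) if Refuter has a winning strategy in the $k$-probing game (respectively its restricted version). It is *MPA* (respectively *RMPA*) if this holds for $k=s^{s+4}$.

Clearly $\mathrm{MPA}_k\subseteq\mathrm{RMPA}_k$, and both classes grow with $k$.

When describing strategies, we regard every element that Prover adds as a new object. Finite prefixes do not affect the winner of an infinite play, so Refuter may change his plan at any time. In particular, he wins if he stops advancing and infinitely often replaces a retained point with a strictly earlier one.

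**Example 5.** Each $\Sigma_n$ is MPA. Define the value of an element $e$ as in Example 1, using the facts $A_j(e)\prec\infty$. Refuter repeatedly advances from a null $e$ to a null $e'$ and has $e'$ explained. The step uses rule (1) for some $i$, so $A_i(e)\prec\infty$.

Suppose that the value of $e'$ is not smaller than that of $e$. Then $A_j(e')\prec\infty$ for some $j$ such that either $j=i$, or $j>i$ and $A_j(e)\sim\infty$. Refuter has $A_j(e')$ explained. Since $e'$ has label $f_i$, Prover must use rule (2), with body facts $R_m(u,u',e')$, $A_j(u)$, and $A_j(u')$, where $m<j$.

Refuter now has $R_m(u,u',e')$ explained. Any answer must create $e'$, which forces $m=i$ and $e\in\{u,u'\}$. This contradicts the choice of $j$, so Prover cannot move. As values cannot decrease forever, Refuter wins, and he never retains more than five elements. ◇

### 3.3 Soundness and Complexity

We use two standard results.

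- A nondeterministic Büchi automaton with $N$ states can be converted into a deterministic parity automaton with $2^{O(N\log N)}$ states and $O(N)$ priorities (Piterman, 2007).
- Parity games with $m$ vertices and $c$ priorities are positionally determined and can be solved in time $m^{O(c)}$ (Zielonka, 1998).

**Theorem 6.** *Whether $\Sigma$ is $\mathrm{MPA}_k$ (respectively $\mathrm{RMPA}_k$) can be decided in time $2^{k^{O(s)}}$. If it is, then all terms in all derivations (respectively all restricted derivations) have depth at most $2^{k^{O(s)}}$, and so these derivations are finite. In particular, each $\mathrm{MPA}_k$ set terminates.*

*Proof.* A position has at most $k+s$ elements, whose names we draw from a fixed set of that size. There are thus at most $N=k^{O(s)}$ points and $2^{N^{O(1)}}$ positions.

The infinite plays won by Refuter are recognised by a Büchi automaton with $O(N)$ states that reads the retained set, the request, and the answer of each round. The automaton waits for a while and then guesses a descent, storing only its present point and whether the last inequality was strict. From then on, it rejects on any advance.

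We determinise this automaton and take the product with the game, treating situations where Prover cannot move as won by Refuter. The result is an equivalent parity game with $m=2^{N^{O(1)}}$ vertices and $O(N)$ priorities, which can be solved within the stated time.

Now assume that Refuter wins, and fix a positional winning strategy in the parity game. No play following this strategy has more than $m$ advances. Otherwise, he would advance twice at the same vertex, and Prover could repeat the intervening cycle forever, producing a play with infinitely many advances.

Suppose that a derivation contains a term of depth greater than $m$. Then it contains functional terms $t_0,\dots,t_m$, each an argument of the next.

Every finite set of terms of the derivation, together with the constants of $\Sigma$, induces a window as follows. Functional terms are labelled by their outermost symbol, and constants not in $\Sigma$ by $*$. Points are compared by the first stage at which they occur or have a match, where constants count as occurring at stage 0 and matches may use all terms of that stage. Conditions (W1)–(W4) hold, and so does (W5) if the derivation is restricted.

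Prover starts with $t_0$ and always plays induced windows. She explains a point by the application that introduced it, witnesses a pattern by an earliest match, and advances along $t_1,\dots,t_m$. She can always move, and the play has no descent because stages are well ordered. Hence Refuter loses, which is a contradiction.

Finally, only finitely many facts of bounded depth can be formed over a given instance. □

**Theorem 7.** *Checking MPA and checking RMPA are 2ExpTime-complete, and so are checking $\mathrm{MPA}_k$ and $\mathrm{RMPA}_k$ when $k$ is part of the input and is written in binary. Moreover, every class that contains MFA, and whose members have only finite restricted derivations, is 2ExpTime-hard. The lower bounds hold for predicates of bounded arity.*

*Proof.* (Membership) This follows from Theorem 6, since $\log k$ is polynomial in the size of the input.

(Hardness) We show in Theorem 9 that MPA contains MFA, so it suffices to prove the claim about arbitrary classes.

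We reuse the reduction by Cuenca Grau et al. (2013, Lemma 7 and proof of Theorem 8). It produces constant-free sets $\Sigma$ of bounded arity for which deciding $\Sigma\cup\{A(a)\}\models B(a)$ is 2ExpTime-hard. Whenever this entailment fails, the set

$$\Omega=\Sigma\cup\{R(z,x)\wedge B(x)\to\exists y.[R(x,y)\wedge A(y)]\}$$

is MFA, where $R$ is a fresh predicate.

Assume that the entailment holds and that all restricted derivations for $\Omega$ are finite. A maximal one starting from $\{R(a,b),B(b)\}$ then ends in a finite model of $\Omega$, whose $R$-facts form a simple path $a,b,f(b),\dots$. The last term of this path either is $b$ or satisfies $A$, and in both cases it satisfies $B$. The additional rule is therefore violated, which is a contradiction.

Thus, $\Omega$ belongs to the class if and only if the entailment fails. □

## 4. Comparison with Known Acyclicity Notions

### 4.1 Notions Based on Term Depth

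With enough memory, Refuter can unfold terms completely.

**Lemma 8.** *Let $U\supseteq I^*$ be a set of facts whose terms have depth at most $d$, and let $k=s^{d+4}$.*

1. *If $U$ is closed under all applications, then $\Sigma$ is $\mathrm{MPA}_k$.*
2. *If $\Sigma$ is constant-free and $U$ is closed under all unblocked applications, then $\Sigma$ is $\mathrm{RMPA}_k$.*

*Proof.* An element $e$ that is not a null *denotes* the term $[e]=\ell(e)$. A null $e$ whose arguments $\vec e$ are all defined and denote terms denotes $[e]=\ell(e)([\vec e])$. A *defect* is either

- a null that starts a path of $d+1$ nulls along argument functions, or
- a fact $\alpha\prec\infty$ whose elements denote terms of depth at most $d$, and for which $[\alpha]\notin U$.

A defect is preserved by retaining at most $s^{d+2}$ elements. It is strictly later than $0$, because a fact equivalent to $0$ contains no nulls and so denotes a fact of $I^*$.

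Refuter obtains a defect by advancing $d$ times. It remains to show that, from any defect $p$, he can force an earlier one in finitely many rounds without advancing.

He has $p$ explained by a step $(r,\sigma)$. He then has the nulls in $\varphi\sigma$ explained, then the nulls among their arguments, and so on for $d$ levels, retaining everything. This takes at most $1+s+\dots+s^d\le s^{d+1}$ requests, so he retains at most $2s^{d+2}+s+1\le k$ elements.

Assume that no defect earlier than $p$ is now present. All elements and facts of $\varphi\sigma$ are earlier than $p$. Hence these elements denote terms of depth at most $d$, and $[\varphi\sigma]\subseteq U$.

In case 1, it follows that $[\psi\sigma]\subseteq U$. If $p$ is a fact, this contradicts $[p]\notin U$. If $p$ is a null, then $[p]$ occurs in $U$ and has depth greater than $d$, which is again a contradiction.

In case 2, the same argument applies once we know that the application $v\mapsto[\sigma(v)]$ is not blocked. So let $r$ be generating, and consider the facts $\varphi\sigma'\cup\bigcup_vF(\sigma'(v))$ from the definition of blocking. We map their terms to elements by a function $g$.

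- A constant in $\sigma'(v)$ goes to the element reached from $\sigma(v)$ along the same sequence of argument indices.
- A term $f(\vec t)$ goes to the null with label $f$ and arguments $g(\vec t)$. One of the explaining steps created this null, and it is unique by (W3).
- The fresh constants introduced by $F(t)$ go to the corresponding values in the step that explained $g(t)$.

All these facts are mapped to facts earlier than $p$. By (W5) for the null $\sigma(y_1)\sim p$, so is their closure under the datalog rules. If the application were blocked, the facts earlier than $p$ would satisfy $\exists\vec y.\psi(\vec x\sigma,\vec y)$, which (W5) forbids. □

**Theorem 9.** *MFA is strictly contained in MPA, and on constant-free rules RMFA is strictly contained in RMPA. Each $d$-bounded set is $\mathrm{MPA}_k$ for $k=s^{d+4}$. Consequently, $\Sigma$ terminates if and only if it is $\mathrm{MPA}_k$ for some $k$.*

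*Proof.* Apply Lemma 8 to $C$, or to the closure that defines RMFA, and note that noncyclic terms have depth at most $s$. Examples 1 and 5 show strictness. The last claim follows using Theorem 6. □

MFA can also be defined relative to a fixed instance $I$, and so can our game. To this end, count $I$ and its constants as part of $\Sigma$, disallow elements labelled $*$, and require the facts equivalent to $0$ to be exactly those of $I$. The proofs of Theorem 6 and Lemma 8(1) then apply to derivations from $I$, with $I$ in place of $I^*$.

### 4.2 Acyclicity by Adornment

We first prove two lemmas that are also needed in Section 5. From now on, let $k\ge4s^2$; note that $s^{s+4}\ge4s^2$.

A window is *plausible* if $\ell(\alpha)\in M$ for each fact $\alpha\prec\infty$. For a step $(r,\sigma)$ in a plausible window, $\ell\circ\sigma$ is a match of the body of $r$ in $M$. An element is *recursive* if its label is.

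**Lemma 10.** *Refuter wins from every position whose window is not plausible.*

*Proof.* Let $\alpha\prec\infty$ and $\ell(\alpha)\notin M$. Since $I^*\subseteq M$, the fact $\alpha$ contains a null, and so $0\prec\alpha$. By the closure of $M$, every step explaining $\alpha$ has a body fact $\beta\prec\alpha$ with $\ell(\beta)\notin M$. Repeating this gives a descent. □

We let Refuter switch to this strategy whenever he can, and so we assume below that all windows are plausible.

A *trail* is an infinite sequence of steps $(r_j,\sigma_j)$, $j\ge0$, from plausible windows of a play. It comes with head atoms $\gamma_j$ of $r_j$, body atoms $\beta_{j+1}$ of $r_{j+1}$, and indices $i_j$, such that the following hold.

- **(T1)** $\gamma_j\sigma_j=\beta_{j+1}\sigma_{j+1}$. We call this fact $\alpha_j$.
- **(T2)** The $i_j$-th argument of $\beta_{j+1}$ is a frontier variable $v_{j+1}$.
- **(T3)** The $i_j$-th argument of $\gamma_j$ is $v_j$ or an existential variable. The latter holds for $j=0$ and for infinitely many other $j$.

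As $j$ increases, the label of $\sigma_j(v_j)$ either stays the same or follows an edge of the summary graph, and it follows an edge infinitely often. Hence $\sigma_j(v_j)$ is recursive for all sufficiently large $j$.

**Lemma 11.** *Refuter has a strategy under which each play is won by him or contains a trail.*

*Proof.* Refuter has the initial null explained and then proceeds in phases. At the start of a phase, he retains a step $S$ that creates the current null $e$. He advances, has the new current null explained by a step $S'$, and retains both $S$ and $S'$.

Some frontier variable $v$ of $S'$ has value $e$. Refuter chooses a body atom containing $v$, say at index $i$, and has the corresponding fact explained. In the answer, the head atom producing this fact has at index $i$ a variable $v'$ with value $e$. If $v'$ is a frontier variable, he repeats this procedure with the new step and $v'$.

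The explained facts become strictly earlier, so Refuter wins if the repetition never ends. Otherwise, he reaches a step in which $v'$ is existential. That step creates $e$, so it has the same rule and the same head as $S$, and we may replace it with $S$.

Read backwards, the steps of the phase form a segment of a trail from $S$ to $S'$. If all phases end, their segments concatenate to a trail. At most $4s$ elements are retained. □

We define Adn-WA following the presentation by Cuenca Grau et al. (2013, Section 4.1.2). An *adorned version* of a rule assigns the letter $b$ or $f$ to each universal variable, $f$ to each existential variable, and $b$ to each constant. It annotates each predicate occurrence with the letters of its arguments.

Let $\mathrm{Adn}(\Sigma)$ be the least set that contains every adorned rule each of whose body predicates either carries only the letter $b$ or occurs in a head of $\mathrm{Adn}(\Sigma)$. Then $\Sigma$ is *Adn-WA* if $\mathrm{Adn}(\Sigma)$ is weakly acyclic.

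Weak acyclicity refers to a graph on predicate positions. Each body position of a frontier variable has a regular edge to each head position of that variable, and a special edge to each existential position of the same rule. No cycle may contain a special edge.

**Theorem 12.** *Each Adn-WA set is $\mathrm{MPA}_{4s^2}$, and hence MPA.*

*Proof.* Assign the letter $f$ to labels that are function symbols, and $b$ to all other labels. By induction on the construction of $M$, each match of a body in $M$ gives a rule of $\mathrm{Adn}(\Sigma)$.

By (T1)–(T3), a trail would therefore give an infinite path with infinitely many special edges in the graph of $\mathrm{Adn}(\Sigma)$. The graph is finite, so this contradicts weak acyclicity. Hence the strategy of Lemma 11 is winning. □

For equality-free rules, all other notions in Figure 1 of Cuenca Grau et al. (2013) are contained in MFA. Thus, MPA contains the whole of that taxonomy.

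## 5. Applying MPA to Decide Termination

### 5.1 Three Classes of Rules

A body variable is *recursive* if some match of its body in $M$ sends it to a recursive label.

The *marked* variables form the least set of body variables with the following two properties. A variable $x$ is marked if some head atom of its rule does not contain $x$. It is also marked if it occurs in a head atom $\gamma$, and some body atom in $\Sigma$ with the same predicate has marked variables at all indices where $\gamma$ has $x$.

**Definition 13.** The set $\Sigma$ is

- *MS-frontier-guarded* if, in each rule, some body atom contains all recursive frontier variables;
- *MS-sticky* if no recursive marked variable occurs more than once in a body;
- *MS-shy* if each recursive variable occurs in only one body atom, and any two frontier variables that some match in $M$ sends to the same recursive label occur in the same body atom.

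Here 'MS' stands for 'model-summarising'. Each of the three classes contains MSA.

To relate them to known classes, recall the sets $\mathsf{Move}(y)$ used in joint acyclicity (Krötzsch & Rudolph, 2011). The set $\mathsf{Move}(y)$ is the least set of positions that contains the head positions of $y$, and that contains the head positions of a universal variable whenever it contains all of its body positions.

By induction, $f_r^i$ occurs in $M$ only at positions in $\mathsf{Move}(y_i)$. Hence, edges between function symbols in the summary graph are also edges of the joint acyclicity graph. All body positions of a recursive variable therefore lie in $\mathsf{Move}(y)$ for some $y$ that is reachable from a cycle of the latter graph. Such a variable is a glut variable, it is attacked, and it occurs only at affected positions of infinite rank. This gives the following inclusions.

- Guarded and weakly frontier-guarded sets (Baget, Leclère, Mugnier, & Salvat, 2011), as well as glut-frontier-guarded sets (Krötzsch & Rudolph, 2011), are MS-frontier-guarded.
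- Sticky and weakly sticky sets (Calì et al., 2012) are MS-sticky.
- Shy sets (Leone, Manna, Terracina, & Veltri, 2012) are MS-shy, because variables sent to the same label $f_r^i$ are both attacked by $y_i$.

In contrast, the sets $\Sigma_n$ from Example 1 belong to none of the three classes. Their summary contains $A_j(f_i)$ for all $i\ne j$. Hence $x$ and $x'$ are recursive both in rule (1) and in rule (2), and they are marked in the latter.

**Theorem 14.** *Let $\Sigma$ be MS-frontier-guarded, MS-sticky, or MS-shy. Then the following are equivalent: $\Sigma$ terminates; $\Sigma$ is $\mathrm{MPA}_{4s^2}$; and $\Sigma$ is MPA. In particular, termination of such sets is decidable in 2ExpTime.*

By Theorem 6, it suffices to show that Refuter wins the $4s^2$-probing game whenever $C$ is finite. We do so in Lemmas 15 and 18.

For an element or label $e$, let $\bar e=e$ if $e$ is a constant of $\Sigma$, and let $\bar e=*$ otherwise.

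### 5.2 Sticky and Shy Rules

We show that a trail can be replayed in $C$, with all body atoms off the trail mapped into the critical instance.

**Lemma 15.** *If $\Sigma$ is MS-sticky or MS-shy and $C$ is finite, then Refuter wins.*

*Proof.* By Lemma 11, it suffices to show that $C$ is infinite if a trail exists. So fix a trail.

In the sticky case, call a recursive element *stuck* if it equals $\sigma_j(v)$ for some $j$ and some unmarked body variable $v$ of $r_j$. Such a $v$ occurs in $\gamma_j$. At one of the indices of $v$ in $\gamma_j$, the atom $\beta_{j+1}$ has an argument that is not a marked variable. This argument is mapped to a null, so it is an unmarked variable. By induction, the stuck element occurs in $\alpha_m$ for all $m\ge j$. Hence there are at most $s$ stuck elements. In the shy case, we call no element stuck.

An element is *free* if it is recursive and not stuck. Choose $j_0\ge1$ such that, for all $j\ge j_0$, the element $\sigma_j(v_j)$ is recursive and $\alpha_{j-1}$ contains all stuck elements. The nulls created by such a step $j$ are recursive by (R). They are also later than $\alpha_{j-1}$, and so they are free.

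For $j\ge j_0$, we construct applications $\tau_j$ of $r_j$ with the following properties.

- (a) The application $\tau_j$ maps the body of $r_j$, and hence also its head, into $C$.
- (b) If $\sigma_j(v)$ is not free, then $\tau_j(v)=\overline{\sigma_j(v)}$.
- (c) In the shy case, head variables with the same value under $\sigma_j$ have the same value under $\tau_j$.

Let $\tau_{j_0}(v)=\overline{\sigma_{j_0}(v)}$ for each universal variable $v$. This maps the body into $I^*$ and satisfies (a)–(c).

Now let $j>j_0$. If $v$ occurs in $\beta_j$ and $\sigma_j(v)$ is free, let $\tau_j(v)$ be the corresponding argument of $\gamma_{j-1}\tau_{j-1}$. For every other universal variable $v$, let $\tau_j(v)=\overline{\sigma_j(v)}$.

A variable of the first kind is recursive by plausibility. In the sticky case it is also marked, and so it occurs only once in the body. In the shy case it occurs only in $\beta_j$, and by (c) for $j-1$ all its occurrences give the same term. Thus, $\tau_j$ is well defined, and it maps all body atoms other than $\beta_j$ into $I^*$. Using (b) at the indices where $\alpha_{j-1}$ has an element that is not free, we obtain

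$$\beta_j\tau_j=\gamma_{j-1}\tau_{j-1}\in C.\tag{3}$$

This proves (a), and (b) holds by construction.

For (c), we need only consider distinct head variables with the same free value. Created nulls differ from each other and from the frontier values, so both are frontier variables. By Definition 13, they lie in the same body atom. If this atom is $\beta_j$, the claim follows from (c) for $j-1$. Otherwise, both variables are mapped to $*$.

By (3), (T2), and (T3), the $i_j$-th argument of $\gamma_j\tau_j$ contains the $i_{j-1}$-th argument of $\gamma_{j-1}\tau_{j-1}$ as a subterm, and infinitely often as a proper subterm. Hence $C$ is infinite. □

### 5.3 Frontier-Guarded Rules

In this section, $\Sigma$ is MS-frontier-guarded.

For a step $S=(r,\sigma)$, let $\mathsf{In}(S)$ be the set of recursive elements in $\vec x\sigma$. By plausibility, some body fact of $S$ contains all of $\mathsf{In}(S)$. We call this fact the *guard* of $S$.

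A *bag* is a generating step $B$ whose created nulls are recursive. We write $\mathsf{New}(B)$ for the set of these nulls, and we let $\mathsf{El}(B)=\mathsf{In}(B)\cup\mathsf{New}(B)$. Bags are ordered by their created nulls. By (W3), equivalent bags differ at most on the variables $\vec z$, and we identify them.

If $\mathsf{In}(S)\neq\emptyset$, Refuter can have a latest element of $\mathsf{In}(S)$ explained. The answer is a bag that is strictly earlier than $S$, and we call it the *parent* of $S$.

**Lemma 16.** *If $P$ is the parent of $S$ and $\mathsf{In}(S)\not\subseteq\mathsf{El}(P)$, then Refuter wins.*

*Proof.* Let $u\in\mathsf{New}(P)$ be the explained element, and let $w\in\mathsf{In}(S)\setminus\mathsf{El}(P)$; then $w\preceq u$. Refuter retains $P$ and a fact $\alpha\prec\infty$ that contains both $u$ and $w$. Initially, $\alpha$ is the guard of $S$. He has $\alpha$ explained by a step $S'$.

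Suppose that $S'$ creates $u$ or $w$. Then $w\preceq u\preceq\alpha$ implies $u\sim\alpha$, so $S'$ is the bag $P$. But then $w\in\mathsf{El}(P)$, which is a contradiction.

Hence $u$ and $w$ both belong to $\mathsf{In}(S')$, and the guard of $S'$ is an earlier fact containing both. Repeating this gives a descent. □

We may therefore assume that $\mathsf{In}(S)\subseteq\mathsf{El}(P)$ for every parent that Refuter obtains.

We next translate Prover's claims into first-order sentences, in which recursive elements are treated as fresh constants. For facts and tuples, $\|\cdot\|$ replaces each nonrecursive element $e$ with $\bar e$. For a pattern $q=(\chi,\theta)$, the sentence $\|q\|$ is obtained from $\chi$ by treating each variable $v$ as follows:

- if $\theta(v)$ is a recursive element, $v$ is replaced with $\theta(v)$;
- if $\theta(v)$ is a recursive label, $v$ is existentially quantified;
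- otherwise, $v$ is replaced with $\overline{\theta(v)}$.

For a set $X$ of recursive elements, the pattern is *over $X$* if the range of $\theta$ lies in $X\cup L$. Let $T_{\prec p}(X)$ be the set of sentences $\|q\|$ for the patterns $q\prec p$ over $X$, and define $T_{\preceq p}(X)$ analogously. These sets do not change while $X$ and $p$ are retained.

For a bag $B=(r,\sigma)$, let $H(B)=\|\psi\sigma\|$. Finally, we write $\Gamma\vdash\xi$ for $\Sigma\cup I^*\cup\Gamma\models\xi$.

Let $S=(r,\sigma)$ be a step at $p$. Its *body pattern* is $(\varphi,\theta)$, where $\theta(v)=\sigma(v)$ if $v\in\vec x$ and $\sigma(v)$ is recursive, and $\theta(v)=\ell(\sigma(v))$ otherwise. This pattern is over $\mathsf{In}(S)$, and it is earlier than $p$ by (W4). Its sentence asserts a match of the body with frontier values $\|\vec x\sigma\|$. Hence

$$T_{\prec p}(\mathsf{In}(S))\vdash\exists\vec y.\psi(\|\vec x\sigma\|,\vec y).\tag{4}$$

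A *flaw* of a bag $B$ is a pattern $q\prec\infty$ over $\mathsf{El}(B)$ such that

$$H(B)\cup T_{\preceq q}(\mathsf{In}(B))\nvdash\|q\|.$$

Intuitively, a flaw is a claim about a bag that does not follow from the claims about its frontier. If $B$ has no flaw earlier than $p$, then

$$H(B)\cup T_{\prec p}(\mathsf{In}(B))\vdash T_{\prec p}(\mathsf{El}(B)).\tag{5}$$

**Lemma 17.** *If a bag in the present window has a flaw, then Refuter wins.*

*Proof.* Let $q=(\chi,\theta)$ be a flaw of $B$. We show that Refuter, retaining $B$ and never advancing, either wins or finds a bag with a flaw earlier than $q$. Iterating this gives a descent.

(Splitting the pattern) Refuter has $q$ witnessed by a match $\sigma$. Call two facts of $\chi\sigma$ adjacent if they share a recursive element outside $\mathsf{In}(B)$. Let $\chi_1$ consist of the atoms whose image is connected, by zero or more adjacencies, to a fact containing an element of $\mathsf{New}(B)$. Let $\chi_0=\chi\setminus\chi_1$.

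Define $q_0=(\chi_0,\theta_0)$ by $\theta_0(v)=\sigma(v)$ if $\sigma(v)\in\mathsf{In}(B)$, and $\theta_0(v)=\ell(\sigma(v))$ otherwise. By (W4), we have $\|q_0\|\in T_{\preceq q}(\mathsf{In}(B))$. If $\chi_0$ is empty, we read $\|q_0\|$ as true.

Let $\xi$ be obtained from $\|\chi_1\sigma\|$ by existentially quantifying all recursive elements outside $\mathsf{El}(B)$. A variable that is quantified in $\|q_0\|$ has a recursive value outside $\mathsf{El}(B)$. It is therefore also quantified in $\|q\|$, and it does not occur in $\chi_1$. Consequently, $\|q_0\|\wedge\xi$ implies $\|q\|$. Since $q$ is a flaw, we conclude that

$$H(B)\cup T_{\preceq q}(\mathsf{In}(B))\nvdash\xi.\tag{6}$$

(Collecting bags) Each fact $\alpha\in\chi_1\sigma$ contains a recursive element. Refuter has $\alpha$ explained by a step $S$. If $S$ is generating, then it is a bag by (R), and we let $B_\alpha=S$. Otherwise $\mathsf{In}(S)\ne\emptyset$, and Refuter obtains the parent $B_\alpha$ of $S$.

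In both cases, $B_\alpha$ is no later than $q$, and $\mathsf{El}(B_\alpha)$ contains all recursive elements of $\alpha$. Moreover, $H(B_\alpha)\cup T_{\prec q}(\mathsf{El}(B_\alpha))\vdash\|\alpha\|$; in the second case this follows from (4).

The family $\mathcal F$ consisting of $B$ and all $B_\alpha$ thus has the following properties.

1. It contains $B$ and at most $s$ other bags, and none of the latter is later than $q$.
2. It is connected, where two bags are adjacent if their sets $\mathsf{El}$ share an element outside $\mathsf{In}(B)$.
3. $\bigcup_{B'\in\mathcal F}\big(H(B')\cup T_{\prec q}(\mathsf{El}(B'))\big)\vdash\xi$.

(Eliminating bags) Let $B'$ be the latest bag in $\mathcal F$. If $B'$ has a flaw earlier than $q$, we are done, so assume that it has none. Note that no other bag of $\mathcal F$ contains an element of $\mathsf{New}(B')$.

If $B'=B$, then $B$ has no neighbours, and so $\mathcal F=\{B\}$ by property 2. Then property 3 and (5) contradict (6).

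Hence $B'\ne B$, and so the elements of $\mathsf{New}(B')$ do not occur in $\xi$. By (5), we can replace $T_{\prec q}(\mathsf{El}(B'))$ with $T_{\prec q}(\mathsf{In}(B'))$ in property 3. After this, the elements of $\mathsf{New}(B')$ occur only in $H(B')$, and so they can be existentially quantified there. By (4) and property 1, the resulting sentence follows from $T_{\prec q}(\mathsf{In}(B'))$. Thus, the entire contribution of $B'$ to property 3 can be replaced with $T_{\prec q}(\mathsf{In}(B'))$.

All elements that $B'$ shares with other bags lie in $\mathsf{In}(B')$, which is therefore nonempty by property 2. Refuter obtains the parent $P$ of $B'$ and replaces $B'$ with $P$ in $\mathcal F$. Since $\mathsf{In}(B')\subseteq\mathsf{El}(P)$, properties 1–3 are preserved.

He now repeats the elimination. The latest bag becomes strictly earlier each time, so he either finds an earlier flaw or wins by a descent. Throughout, he retains at most $s^2+4s+1\le4s^2$ elements. □

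**Lemma 18.** *If $\Sigma$ is MS-frontier-guarded and $C$ is finite, then Refuter wins.*

*Proof.* Refuter switches to the strategies of Lemmas 10, 16, and 17 whenever they apply. Otherwise, he plays as follows.

He first advances $s$ times and has each new current null explained. The labels of the $s+1$ current nulls form a walk through function symbols in the summary graph. Hence the last of them is recursive, and its explaining step is a bag.

He then proceeds in phases. At the start of a phase, he retains a bag $B$ that creates the current null $e$. He advances and has the new current null explained. By (R), the answer is a bag $B'$, and $e\in\mathsf{In}(B')$.

Retaining $B$ and $B'$, he obtains the parent of $B'$, then its parent, and so on. Each of these bags contains $e$, and he stops at the first one that creates $e$, which is $B$. If he never stops, he wins by a descent. At most $5s$ elements are retained.

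Assume that Refuter loses a play. Then all its phases end, and together they give an infinite sequence $B_0,B_1,\dots$ of bags without flaws, each the parent of the next. We construct mappings $h_j$ from $\mathsf{El}(B_j)$ to the terms of $C$ under which $C$ satisfies $T_{\prec\infty}(\mathsf{El}(B_j))$.

We first define $h_j$ on $\mathsf{In}(B_j)$ so that $C$ satisfies $T_{\prec\infty}(\mathsf{In}(B_j))$. For $j=0$, we map all these elements to $*$, and the sentences then hold in $I^*$. For $j>0$, we use $h_{j-1}$, which is possible because $\mathsf{In}(B_j)\subseteq\mathsf{El}(B_{j-1})$.

Let $B_j=(r,\sigma)$. The sentence of its body pattern holds in $C$, so $C$ contains the head of an application of $r$ with frontier values $\vec t=h_j(\|\vec x\sigma\|)$. Setting $h_j(\sigma(y_i))=f_r^i(\vec t)$ makes $H(B_j)$ true. Since $C$ is a model of $\Sigma\cup I^*$, it follows from (5) that $C$ satisfies $T_{\prec\infty}(\mathsf{El}(B_j))$, as required.

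Each set $\mathsf{In}(B_{j+1})$ contains a null created by $B_j$. Hence the terms in $h_j(\mathsf{New}(B_j))$ become strictly deeper as $j$ grows, which contradicts the finiteness of $C$. □

This completes the proof of Theorem 14.

## 6. Conclusions

We presented an acyclicity notion for arbitrary existential rules that strictly generalises MFA at the same, optimal, worst-case cost. The notion also decides termination of the skolem chase on broad generalisations of guarded and sticky rules, and its restricted variant strictly generalises RMFA on constant-free rules.

Our results have several limits. The 2ExpTime bound concerns the acyclicity check. We claim no such bound for query answering, and Example 1 shows that the chase itself can be triply exponential.

Furthermore, Theorem 6 places MPA inside a level of the hierarchy of Zhang et al. (2015) with a doubly exponential depth bound. Their test for that level takes quadruply exponential time, so our gain over that hierarchy lies in the cost of the check. The same depth bound means that RMPA cannot recognise rule sets whose restricted chase grows deeper with the instance.

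Finally, we have not implemented the game. It would be interesting to see how much memory Refuter needs on practical ontologies, and whether the game can be made exact for Horn ontologies with role composition and equality.
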